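# Constraint Generation Can Restore the Curse of Dimensionality in Hybrid Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\varepsilon$-HALP method of Guestrin, Hauskrecht and Kveton discretizes a hybrid factored MDP and passes the resulting linear program to one of two solvers. The first, LP decomposition, is exponential only in the treewidth of the cost network. We show that this guarantee cannot be extended to the second, constraint generation, in its standard form: exact arithmetic, one most violated constraint added per round, and none deleted.

For $n$ identical, independent continuous variables with piecewise linear basis functions and suitable starting constraints, the method generates $(\Omega(1/\varepsilon))^n$ constraints. This is within a factor $7^n$ of the whole grid, while the decomposed program has only $O(n/\varepsilon)$ constraints. No ties occur in these rounds, and the data have logarithmic bit length. Exponential runs also start from no constraints and a suitable bounding box, even with linear basis functions if the grid is fine enough. The same construction makes Kelley's cutting-plane method exponential, without ties, on a separable convex function.

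## 1 Introduction

Approximate linear programming replaces the value function of a Markov decision process (MDP) by a weighted sum of basis functions. The resulting linear program (LP) has few variables, but it keeps one constraint for every state and action. Guestrin, Hauskrecht and Kveton [5] extended this approach to factored MDPs with continuous and discrete variables, under the name *hybrid approximate linear programming* (HALP). Their $\varepsilon$-HALP restricts each continuous variable to $1/(2\varepsilon)+1$ values. With $n$ variables the grid is still exponentially large, so the method is useful only if the solver avoids enumerating it.

The last step of their algorithm offers two solvers. *LP decomposition* [6] rewrites the constraints by variable elimination, and its size is exponential only in the treewidth of the cost network. *Constraint generation*, proposed for factored MDPs by Schuurmans and Patrascu [10], solves an LP over some of the constraints, adds a most violated one, and repeats. Small treewidth makes the search for that constraint cheap. The method is recommended in [5] for its practical behavior, with no bound on the number of rounds.

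Constraint generation is an instance of Kelley's cutting-plane method [7], which can be exponentially slow on general convex functions. The classical example, usually attributed to Nemirovski, appears in Nesterov [9, Section 3.3.2]. It couples all coordinates through a Euclidean norm. Its subproblems also have a continuum of optimal solutions, among which it selects bad ones. Zhang and Sandholm [11] give exponential bounds for the related double oracle algorithm, with adversarial ties in extensive-form games and under any tie-breaking in partially observable stochastic games. The examples of Klee and Minty [8] for the simplex method and of De Loera, Haddock and Rademacher [3] for Wolfe's method concern algorithms that discard earlier information. Birge and Louveaux [1] compare aggregated and separate cuts by counting linear pieces, which bounds the number of rounds from above.

In this paper, we show that constraint generation can enumerate much of the grid even when the cost network has no edges. Write $J=1/(2\varepsilon)$, so that the grid has $(J+1)^n$ points. We prove three lower bounds on the number of generated constraints.

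| Basis functions per variable | Start | Grid | Constraints generated |
|---|---|---|---|
| one, linear | a box, no constraints | even $J\ge 10^5n^2$ | $2^{n+1}-1$ |
| one, piecewise linear | a box, no constraints | even $J\ge4$ | $2(J/2)^n-1$ |
| fewer than $J/2$, piecewise linear | one constraint per weight, no box | $J\ge9$ | $2\lfloor (J-1)/4\rfloor^n-1$ |

The MDP and the start depend on $n$ and $J$. In every counted round, both the LP solution and the most violated constraint are unique. In the last example the state relevance density is uniform and the data have $O(\log(nJ))$ bits. Thus the worst-case exponent of $1/\varepsilon$ for this solver is the number of variables, even at treewidth zero.

To our knowledge, these are the first exponential lower bounds without ties for Kelley's method on separable problems. We borrow two ideas: the nested recursion of Klee and Minty, and the flat lower bound that keeps the model value from rising in Nemirovski's example. The new ingredient is a way for one variable to reset the others, although the variables do not interact and no constraint is ever forgotten.

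## 2 Factored MDPs with independent variables

Our examples lie in a small subclass of the models of [5].

**States and transitions:** There are $n$ state variables in $[0,1]$ and a single action. At each step, every variable is drawn independently from $\mathrm{Beta}(1,1)$. The discount factor $\gamma\in[0,1)$ is arbitrary.

**Rewards:** The reward is $\sum_iR(x_i)$, with the same function $R$ for all variables.

**Value function:** We use $V(\mathbf x)=w_0+\sum_i w_i\cdot f(x_i)$, where $f$ is a vector of basis functions with $\int_0^1f=0$. Their backprojections therefore vanish.

**Grid:** Let $G=\{0,1/J,\dots,1\}$. Both $R$ and $f$ are linear between consecutive points of $G$.

Put $t=(1-\gamma)w_0$. For a state relevance density $\psi$, the $\varepsilon$-HALP, with its objective multiplied by $1-\gamma$, is

$$
\begin{aligned}
\text{minimize}\quad& t+(1-\gamma)\sum_i w_i\cdot E_\psi[f(X_i)]\\
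\text{subject to}\quad& t\ge\sum_i\big(R(x_i)-w_i\cdot f(x_i)\big)\qquad\forall\,\mathbf x\in G^n.
\end{aligned}\tag{1}
$$

By piecewise linearity, these constraints imply those at all points of $[0,1]^n$. Hence (1) is equivalent to the complete HALP.

We call the affine function $w\mapsto R(x)-w\cdot f(x)$ the *piece* of the grid point $x$. Apart from the condition $\int f=0$, the pieces can be prescribed freely.

LP decomposition introduces a variable $t_i$ that bounds all pieces at $w_i$, and requires $t\ge\sum_it_i$. It represents (1) with $n(J+1)+1$ inequalities.

## 3 Constraint generation

Figure 1 gives the algorithm that we analyze. A box or some starting constraints are needed to make its first LP bounded.

> **Inputs:** the program (1), a set $S\subseteq G^n$, and optionally a box for the weights.
>
> 1. Solve the *master LP*, which has the objective of (1), the constraints indexed by $S$, and the box.
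> 2. Find a point $\mathbf x\in G^n$ whose constraint has the largest violation.
> 3. If this violation is positive, add $\mathbf x$ to $S$ and return to step 1. Otherwise stop.

Figure 1: Constraint generation for the $\varepsilon$-HALP.

No constraint is added twice, so at most $(J+1)^n$ constraints are generated.

**Definition 1** *A round is* forced *if the master LP has exactly one optimal solution, exactly one grid point attains the largest violation, and this violation is at least $1$.*

Forced rounds do not depend on how an exact solver breaks ties. They also survive early stopping: the $\delta$-infeasibility condition of [5], that no constraint is violated by more than $\delta$, fails in such a round for every $\delta<1$.

## 4 A counter built from independent variables

Step 2 chooses a largest piece separately for each variable. We want these choices to behave like the digits of a counter. The difficulty is to reset the later digits when an earlier one advances. The constraints that forced the advance remain in the LP, and they hold the later digits in place.

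We therefore advance a digit twice. After the first advance, all later variables choose a constant piece, denoted $\star$. The resulting constraint does not involve their weights. It forces a second advance, which makes the older constraints slack and releases the later digits.

### 4.1 One digit

Fix $n\ge1$ and an even integer $r\ge2$, and let

$$\eta=\frac1{10nr},\qquad \zeta=\frac{\eta}{24r^2}.$$

Inequalities between vectors are coordinatewise.

**Definition 2** *A* ladder *consists of nonnegative vectors $g_0,\dots,g_{r-1}$ and $e_1,\dots,e_r$ in $\mathbb R^d$, a strictly positive vector $\theta\ge g_0$, and a number $\Theta$ with $1\le\theta\cdot e_b\le\Theta$ for all $b$. With $g_r=-\eta g_{r-1}$, they must satisfy two conditions.*

*(i) For $0\le a<r$, the product $g_a\cdot e_b$ equals $1$ if $a=b-1$, is at least $1+1/r$ if $a<b-1$, and is at most $\zeta$ if $a\ge b$.*

*(ii) If $1\le a\le r$, $s>0$, $u\ge0$, $g_{a-1}\cdot u\ge s$ and $u\ne se_a$, then*

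$$\theta\cdot(u-se_a)>0\qquad\text{and}\qquad\theta\cdot(u-se_a)\ge g_a\cdot(u-se_a).$$

In particular, $se_a$ is the unique cheapest solution of $g_{a-1}\cdot u\ge s$, $u\ge0$, for the cost $\theta$. We use two ladders.

**Scalar ladder:** Take $d=1$, $g_a=\zeta^a$ for $a<r$, $e_b=\zeta^{1-b}$, $\theta=1$ and $\Theta=\zeta^{1-r}$. Condition (i) follows from $g_ae_b=\zeta^{a+1-b}$. In (ii) we have $u>se_a$ and $g_a\le1$.

**Vector ladder:** Take $d=r$, the unit vectors $e_b$, $\theta_b=b^2$ and $\Theta=r^2$. For $a<r$, let $(g_a)_b=1+(b-a-1)/r$ if $b>a$, and $0$ otherwise. Condition (i) is immediate. For (ii), expand

$$\theta\cdot(u-se_a)=a^2(g_{a-1}\cdot u-s)+\sum_{b<a}b^2u_b+\sum_{b>a}(b-a)\Big(b+a-\frac{a^2}{r}\Big)u_b .$$

This is positive unless $u=se_a$. If $a<r$, the coefficients in the last sum are at least $2$, while $g_a$ is supported on $b>a$ with entries at most $2$. If $a=r$, then $g_r\cdot(u-se_r)\le0$. This proves (ii).

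Given a ladder, we associate a piece with each *letter* in $\{0,\dots,r,\star\}$:

$$\ell_\star(u)=0,\qquad \ell_a(u)=\beta_a-g_a\cdot u\quad(0\le a\le r).$$

The *nominal* intercepts are $\beta_a=5\zeta(r-a)$ for $a<r$ and $\beta_r=-\eta/2$. Throughout this section, each $\beta_a$ may differ from its nominal value by at most $\zeta/2$. Then

$$0<\beta_{r-1}<\dots<\beta_0\le\frac{\eta}{4r},\qquad -\frac{2\eta}3\le\beta_r\le-\frac{2\eta}5. \tag{2}$$

A letter is the *response* to $u$ if its piece is strictly larger at $u$ than those of all other letters.

**Proposition 1** *Each of the following vectors has a response, whose value lies in $[0,3\eta]$.*

1. *The response to the zero vector is $0$.*
2. *For $1\le a<r$ and $1/2\le s\le3$, the response to $se_a$ is $a$.*
3. *For $1\le s\le 3$, the response to $se_r$ is $r$.*
4. *For $\eta/4\le s\le1/4$, the response to $se_r$ is $\star$. Moreover, $\ell_a(se_r)\le\ell_{r-1}(se_r)$ for all $a<r$.*

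**Proof:** Item 1 follows from (2).

In item 2, $\ell_a(se_a)\in[\beta_a-3\zeta,\beta_a]$. This value is positive and exceeds $\beta_b\ge\ell_b(se_a)$ for $a<b<r$. The pieces with $b<a$ are at most $\beta_0-s<0$, and $\ell_r(se_a)\le\beta_r+3\eta\zeta<0$.

In item 3, $\ell_r(se_r)=\beta_r+\eta s\in(0,3\eta]$, and the pieces with $a<r$ are negative.

In item 4, $s/r\ge\beta_0$. Hence, for $a\le r-2$,

$$\ell_a(se_r)\le\beta_0-(1+1/r)s\le-s<\beta_{r-1}-s=\ell_{r-1}(se_r)<0.$$

Also $\ell_r(se_r)\le\beta_r+\eta/4<0$. ■

### 4.2 The order of the constraints

For a word $z=z_1\cdots z_m$ and blocks $y=(y_1,\dots,y_m)$ in $\mathbb R^d$, write $\ell_z(y)=\sum_i\ell_{z_i}(y_i)$. Let $L_0$ be the list containing only the empty word, and define

$$L_m=\big(\,0L_{m-1},\ \ 1\star^{m-1},\ \ 2L_{m-1},\ \ 3\star^{m-1},\ \dots,\ \ rL_{m-1}\big).$$

Here $aL_{m-1}$ is the list $L_{m-1}$ with $a$ placed before every word. We call the words that begin with $a$ *phase* $a$. For example, if $r=2$, then

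$$L_2=(00,\ 01,\ 02,\ 1\star,\ 20,\ 21,\ 22).$$

The recurrence $|L_m|=(r/2+1)|L_{m-1}|+r/2$ gives

$$|L_m|=2(r/2+1)^m-1. \tag{3}$$

Fix $0<\rho\le\eta/(12\Theta)$, and define

$$C_m(y)=\sum_{i=1}^m\rho^{i-1}\,\theta\cdot y_i,\qquad M_m(y)=\max_{z\in L_m}\ell_z(y).$$

Splitting off the first block as $y=(u,y')$, we have

$$M_m(u,y')=\max\Big\{\max_{a\text{ even}}\ell_a(u)+M_{m-1}(y'),\ \max_{a\text{ odd}}\ell_a(u)\Big\}. \tag{4}$$

We first find where a completed list holds the weights. Set $\mu_0=0$. For $1\le m\le n$, define $s_m$ and $\mu_m$ by

$$\mu_m=\ell_{r-1}(s_me_r)=\ell_r(s_me_r)+\mu_{m-1}. \tag{5}$$

Eliminating $s_m$ gives $(1+\eta)\mu_m=\mu_{m-1}+\beta_r+\eta\beta_{r-1}$. By (2), the term $\beta_r+\eta\beta_{r-1}$ lies in $[-\eta,-\eta/3]$. Since $\eta\le1/(20n)$, it follows that

$$-m\eta\le\mu_m\le-\eta/4,\qquad \eta/4\le s_m=\beta_{r-1}-\mu_m\le1/4. \tag{6}$$

Let $y^{(m)}=(s_me_r,s_{m-1}e_r,\dots,s_1e_r)$. By Proposition 1, each of its blocks has response $\star$.

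**Proposition 2** *For $0\le m\le n$, we have $M_m(y^{(m)})=\mu_m$. For every $y\ge0$, the number $h=M_m(y)-\mu_m$ is nonnegative, and*

$$C_m(y)\ge C_m(y^{(m)})-2\Theta h.$$

*If $h=0$, equality holds only at $y=y^{(m)}$.*

**Proof:** We use induction on $m$; the case $m=0$ is trivial. The value at $y^{(m)}$ follows from (4), (5), item 4 of Proposition 1, and $\mu_{m-1}\le0$.

Let $y=(u,y')\ge0$ and $h'=M_{m-1}(y')-\mu_{m-1}\ge0$. The terms $a=r-1$ and $a=r$ of (4) give, respectively,

$$g_{r-1}\cdot u\ge s_m-h,\qquad h'\le h+\eta(s_m-g_{r-1}\cdot u)\le(1+\eta)h.$$

Thus $h\ge0$. We also have $\theta\cdot u\ge(s_m-h)\,\theta\cdot e_r$, by condition (ii) if $s_m>h$ and trivially otherwise. Therefore

$$C_m(y)\ge C_m(y^{(m)})-\Theta h-2\rho\Theta(1+\eta)h\ge C_m(y^{(m)})-2\Theta h.$$

If $h=0$, then $h'=0$. Equality then forces $u=s_me_r$ by (ii), and $y'=y^{(m-1)}$ by induction. ■

### 4.3 Analysis of the counter

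For a set $\Pi$ of words of length $m$ and a real number $p$, consider the LP

$$Q(\Pi,p):\qquad\text{minimize } C_m(y)\quad\text{subject to}\quad y\ge0,\quad \ell_z(y)\le-p\ \ \forall z\in\Pi.$$

Let $\nu_\Pi(p)$ be its value, with $+\infty$ if it is infeasible. This function of $p$ is nonnegative, nondecreasing and convex.

**Proposition 3** *Let $0\le m\le n$, let $\Pi$ be a proper initial segment of $L_m$, possibly empty, and let $1\le p\le2-4m\eta$. Then:*

1. *$Q(\Pi,p)$ has a unique optimal solution, which depends continuously on $p$ and on the intercepts.*
2. *Its blocks are among the vectors of Proposition 1, and their responses spell the word that follows $\Pi$ in $L_m$.*
3. *$\nu_\Pi(p)\le6\Theta$. If $p\le2-4m\eta-\eta$, then for every real $p'$,*

$$\rho\,\nu_\Pi(p')\ge\rho\,\nu_\Pi(p)-\tfrac12\max\{p-p',0\}. \tag{7}$$

**Proof:** For each $m$, item 3 follows from the first two. Each block has cost at most $3\Theta$, so $\nu_\Pi(p)\le3\Theta/(1-\rho)\le6\Theta$. For $p'<p$, convexity gives

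$$\frac{\nu_\Pi(p)-\nu_\Pi(p')}{p-p'}\le\frac{\nu_\Pi(p+\eta)-\nu_\Pi(p)}{\eta}\le\frac{6\Theta}\eta\le\frac1{2\rho}.$$

For $p'\ge p$, inequality (7) follows from monotonicity.

We prove items 1 and 2 by induction on $m$, the case $m=0$ being trivial. Let the word following $\Pi$ belong to phase $a$. We first solve the LP without the constraints of phases $0,\dots,a-2$, and then check that its solution satisfies them. Write $y=(u,y')$.

*Odd $a$.* The retained constraints form the complete phase $a-1$, and they say that

$$\ell_{a-1}(u)+M_{m-1}(y')\le-p.$$

Put $s=p+\beta_{a-1}+\mu_{m-1}$, which lies in $[1/2,3]$, and $h=M_{m-1}(y')-\mu_{m-1}\ge0$. The constraint becomes $g_{a-1}\cdot u\ge s+h$. Condition (ii) and Proposition 2 give

$$C_m(u,y')\ge s\,\theta\cdot e_a+\rho\,C_{m-1}(y^{(m-1)})+(1-2\rho\Theta)h.$$

Since $2\rho\Theta<1$, their equality cases show that the unique optimum is $(se_a,y^{(m-1)})$. Its responses spell $a\star^{m-1}$.

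*Even $a$.* The words of phase $a$ in $\Pi$ are $a\Pi'$, for a proper initial segment $\Pi'$ of $L_{m-1}$. They require $y'$ to be feasible for $Q(\Pi',p+\ell_a(u))$.

If $a\ge2$, the single word of phase $a-1$ also requires $g_{a-1}\cdot u\ge s$, where $s=p+\beta_{a-1}\in[1,3]$. In this case put $u^*=se_a$. If $a=0$, put $u^*=0$. By (ii), or by $\theta\ge g_0$ when $a=0$, every feasible $u$ satisfies

$$\theta\cdot(u-u^*)\ge\max\{g_a\cdot(u-u^*),0\},$$

and the left side is positive unless $u=u^*$.

The response to $u^*$ is $a$. Hence $p^*=p+\ell_a(u^*)$ lies between $1$ and $2-4(m-1)\eta-\eta$, and the induction hypothesis applies to $Q(\Pi',p^*)$. As $p^*-(p+\ell_a(u))=g_a\cdot(u-u^*)$, inequality (7) gives

$$C_m(u,y')\ge\theta\cdot u^*+\rho\,\nu_{\Pi'}(p^*)+\tfrac12\,\theta\cdot(u-u^*).$$

The unique optimum therefore consists of $u^*$ and the solution of $Q(\Pi',p^*)$. Its responses spell the word following $\Pi$.

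*The omitted constraints.* These exist only if $a\ge2$. In both cases above, the first block is $se_a$ with $s\ge p-n\eta$ and $s\ge1/2$. Every piece is at most $3\eta$ at each later block. For a word $z$ in a phase $b\le a-2$, condition (i) thus yields

$$\ell_z(y)\le\beta_0-\Big(1+\frac1r\Big)s+3n\eta\le-p+5n\eta-\frac1{2r}=-p.$$

So the solution found is feasible for $Q(\Pi,p)$ and is its unique optimum. Continuity follows by induction from the formulas for $s$, $p^*$ and $y^{(m-1)}$. ■

## 5 Lower bounds for the $\varepsilon$-HALP

We now realize $Q(\Pi,p)$ as the master LP. Each letter is assigned a grid point whose piece is $\ell_a$, with nominal intercepts. Words of length $n$ then index constraints of (1).

Grid points with no assigned piece are called *idle*. They receive a reward $-H$ so low that their pieces are at most $-3$ on a bounded set of weights specified in each proof.

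### 5.1 Starting without constraints

**Theorem 1** *Let $n\ge1$ and let $J\ge4$ be even. In each case below there are an MDP as in Section 2 with one basis function per variable, a product density $\psi$, and a box whose interior contains the unique optimum of (1), with the following property. When constraint generation starts from this box and $S=\emptyset$, its first $N$ rounds are forced.*

*(a) If $J\ge10^5n^2$, then $f$ can be linear and $N=2^{n+1}-1$. The magnitudes of $R$, $f$ and the bounds on $(t,w_1,\dots,w_n)$ are polynomial in $nJ$.*

*(b) For every even $J\ge4$, $f$ can be piecewise linear and $N=2(J/2)^n-1$.*

*In both cases, $R$, $f$, $\psi$ and these bounds have bit length polynomial in $n$ and $J$.*

**Proof:** We use the scalar ladder with $\rho=\eta/(12\Theta)$ and $w_i=y_i$. We need grid points at which $f$ takes the values $g_0,\dots,g_r$ and $0$.

For (a), take $r=2$, so that $1/\eta=20n$ and $1/(\eta\zeta)=38400n^2\le J/2$. Let $f(x)=J\eta\zeta\,(x-1/2)$. The required values $1,\zeta,-\eta\zeta,0$ occur at $x=1/2+j/J$ for $j=1/(\eta\zeta),\ 1/\eta,\ -1,\ 0$.

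For (b), take $r=J-2$. Assign the $r+2$ required values in increasing order to $1/J,\dots,1$, and choose $f(0)$ so that $\int f=0$. Then $f(0)\le-1$, so $f$ is increasing.

The box is $t\in[-1,1]$, $y_i\in[0,4\Theta]$, and we set $H=3+4\Theta\max|f|$. Under $\psi$, the $i$th variable has density $1+\tau\rho^{i-1}(2x-1)$, where $\tau=\rho/(1+\max|f|)$. This is a mixture of two beta densities. The objective of (1) becomes

$$t+\kappa\,C_n(y),\qquad\kappa=(1-\gamma)\,\tau\int_0^1(2x-1)f(x)\,dx.$$

Since $f$ is increasing, $0<\kappa\le\rho$.

Suppose that the constraints generated so far form a proper initial segment $\Pi$ of $L_n$. If $(t,y)$ is feasible for the master LP, then $y$ is feasible for $Q(\Pi,-t)$. By (7) with $p=1$,

$$t+\kappa\,C_n(y)\ge-1+\kappa\,\nu_\Pi(1)+\tfrac12(1+t).$$

The solution of $Q(\Pi,1)$ lies in the box. Together with $t=-1$, it is therefore the unique optimum.

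Idle pieces are negative there. By Proposition 3, the unique most violated constraint is the next word of $L_n$. Its right side is nonnegative, so its violation is at least $1$. Induction and (3) give the stated values of $N$.

It remains to locate the optimum of (1). Let $\varphi$ be the maximum of all pieces. Then (1) minimizes $\sum_i\big(\varphi(y_i)+\kappa\rho^{i-1}y_i\big)$. At $y_i=5\zeta\Theta$, the pieces $\ell_{r-1}$ and $\ell_\star$ vanish and all others are negative. The slopes of $\varphi$ on the two sides are $-1/\Theta$ and $0$, and $0<\kappa\rho^{i-1}<1/\Theta$. The unique optimum is thus $t=0$, $y_i=5\zeta\Theta$, which is interior to the box. ■

A warm start by constraint sampling [2] does not repair example (a). A constraint with an idle coordinate has right side at most $-3+3n\eta<-1$ throughout these rounds, so including it changes nothing. A uniform sample of $K$ grid points consists entirely of such constraints with probability at least $1-K(4/(J+1))^n$.

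### 5.2 Identical variables and small numbers

In Theorem 1, the density $\psi$ has exponentially small tilts, and the weights in part (b) are exponentially large in $J$. The next example has neither feature. Its only asymmetry lies in the starting constraints.

**Theorem 2** *Let $n\ge1$ and $J\ge9$, and let $\psi$ be uniform. There are an MDP as in Section 2 with fewer than $J/2$ basis functions per variable, and a starting set $S$ with one constraint per weight, such that the first*

$$2\lfloor (J-1)/4\rfloor^n-1$$

*rounds of constraint generation without a box are forced. The grid values of $R$ and $f$ are ratios of integers bounded by a fixed polynomial in $nJ$.*

**Proof:** We use the vector ladder with $r=2\lfloor(J-5)/4\rfloor$ and $\rho=\zeta/(12r^4)$. Each variable has $r+1$ weights, written $w_i=(y_i,v_i)\in\mathbb R^r\times\mathbb R$.

*The pieces.* The $r+2$ letter pieces depend only on $y_i$. We add $r+3$ *auxiliary* pieces, each equal to $-3/(2n)$ plus one of the linear forms

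$$0,\qquad -y_{i,b}\ \ (1\le b\le r),\qquad \theta\cdot y_i-v_i,\qquad \rho v_i. \tag{8}$$

Place these $2r+5\le J$ pieces at nonzero grid points. Choose $f(0)$ so that $\int f=0$, and put $f=0$ at the other idle points. Choose the least integer $H$ for which idle pieces are at most $-3$ whenever $\|w_i\|_\infty\le6\Theta$.

The assigned values have polynomial magnitude and a common denominator polynomial in $nJ$. The vector $f(0)$ is a combination of the assigned vectors with coefficients $-1$ and $-2$. This proves the claim about the data.

*The starting constraints.* Put $\sigma=t+3/2$ and $v_{n+1}=0$. Choosing an auxiliary piece in every coordinate gives the following constraints of (1), which form $S$:

$$\sigma\ge-y_{i,b},\qquad \sigma\ge\theta\cdot y_i-v_i+\rho v_{i+1},\qquad\sigma\ge\rho v_1. \tag{9}$$

Here $1\le i\le n$ and $1\le b\le r$, so there are $n(r+1)+1$ of them. Since $\psi$ is uniform, the master LP minimizes $\sigma$.

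*Eliminating $v$.* Let $\tilde y=y+\sigma\mathbf 1$. The first family in (9) says that $\tilde y\ge0$. Multiply the $i$th constraint of the second family by $\rho^i$, sum over $i$, and add the last constraint. The terms in $v$ cancel, leaving

$$\rho\,C_n(\tilde y)\le A\sigma,\qquad A=1+\sum_{i=1}^n\rho^i+\rho\,C_n(\mathbf 1)\ge1. \tag{10}$$

Conversely, if (10) holds, the choice of $v$ that makes the second family tight also satisfies the last constraint. If (10) is tight, this is the only feasible $v$. Note that $\tilde y\ge0$ and (10) imply $\sigma\ge0$.

*Solving the master LP.* Suppose that the generated constraints form a proper initial segment $\Pi$ of $L_n$. For fixed $\sigma$, they are the constraints of $Q(\Pi,3/2-\sigma)$ on $\tilde y$, with intercepts $\beta_a+\sigma\,g_a\cdot\mathbf 1$.

Let $\sigma_0=6\Theta\rho=\zeta/(2r^2)$. Since $|g_a\cdot\mathbf 1|\le2r$, these intercepts are within $\zeta/2$ of the nominal ones for $0\le\sigma\le\sigma_0$. Also $1\le3/2-\sigma\le2-4n\eta$. Proposition 3 therefore applies, and the value $W(\sigma)$ of this LP is continuous on $[0,\sigma_0]$, with $0\le W\le6\Theta$.

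A number $\sigma$ in this interval is feasible for the master LP exactly when $\rho W(\sigma)\le A\sigma$. This holds at $\sigma_0$. At the least feasible value $\sigma^*$ it holds with equality, by continuity if $\sigma^*>0$ and by $W\ge0$ otherwise. Hence $\tilde y$ must be the unique solution given by Proposition 3, inequality (10) is tight, and $v$ is unique.

*Finding the most violated constraint.* At this optimum, $0\le\theta\cdot\tilde y_i\le3\Theta$ and $0\le\sigma^*(\theta\cdot\mathbf 1+1)\le1$. Thus $|\theta\cdot y_i-\sigma^*|\le3\Theta$. From

$$v_i=\theta\cdot y_i-\sigma^*+\rho v_{i+1}$$

we get $|v_i|\le6\Theta$. Also $\|y_i\|_\infty\le3$, so the idle pieces are negative. Every form in (8) is at most $2\sigma_0<3/(2n)$, so the auxiliary pieces are negative too.

The letter pieces at $y_i$ equal the pieces with shifted intercepts at $\tilde y_i$. By Proposition 3, the unique most violated constraint is the next word of $L_n$, and its violation is at least $3/2-\sigma^*\ge1$. Induction and (3) complete the proof. ■

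Rescaling $R$ and $f$ rescales the weights and violations but does not change the sequence of constraints. In Theorem 2 we may therefore make every local reward and basis function bounded by $1$ and $1$-Lipschitz. The violations then remain at least an inverse polynomial in $n/\varepsilon$. So even for normalized models of treewidth zero, no polynomial in $n$, $1/\varepsilon$ and $1/\delta$ bounds the number of rounds needed to reach $\delta$-infeasibility from every start.

## 6 Kelley's method on separable functions

The counter also applies outside planning. To minimize a convex function over a box, Kelley's method stores a linearization at every point visited. It then moves to a minimizer of their maximum.

**Theorem 3** *For every $n\ge1$ there are a convex function $\Phi(y_0,\dots,y_n)=\sum_{i=0}^n\varphi_i(y_i)$, a box with sides of length $O(n)$, and a starting point, with the following properties. Each $\varphi_i$ is piecewise linear, with at most four pieces and slopes in $[-1,1]$. The first $2^{n+1}$ points visited by Kelley's method are uniquely determined. At each of them, $\Phi$ is differentiable and exceeds its minimum over the box by at least $1/4$.*

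**Proof:** Use the scalar ladder with $r=2$, nominal intercepts and $\rho=\eta/(12\Theta)$. Write $y=(y_1,\dots,y_n)$, and let

$$\Phi(y_0,y)=|y_0|+\sum_{i=1}^n\max_a\ell_a(y_i)+\frac\rho2\,C_n(y),$$

where $a$ ranges over the four letters. The box is $[-1/2,1/2]\times[0,4\Theta]^n$, with $\Theta=1920n$.

Start at $y_0=1/2$ and $y_i=\Theta/4$. All responses are $\star$, so the first linearization is $y_0+\frac\rho2C_n(y)$.

Suppose that the later linearizations are $-y_0+\ell_z(y)+\frac\rho2C_n(y)$, for $z$ in a proper initial segment $\Pi$ of $L_n$. Write the maximum of all stored linearizations as $t+\frac\rho2C_n(y)$. Then $t\ge y_0\ge-1/2$, and $\ell_z(y)\le t+y_0\le2t$ for $z\in\Pi$. By (7) with $p=1$ and $p'=-2t$,

$$t+\frac\rho2\,C_n(y)\ge-\frac12+\frac\rho2\,\nu_\Pi(1)+\frac12\Big(t+\frac12\Big).$$

The unique minimizer therefore has $y_0=-1/2$, with $y$ the solution of $Q(\Pi,1)$. Every block has a response, so $\Phi$ is differentiable there. Its linearization is the one indexed by the next word of $L_n$.

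This accounts for $1+|L_n|=2^{n+1}$ points, all with $\Phi\ge1/2$. At $y_0=0$ and $y_i=\Theta/4$, we have $\Phi\le\rho\Theta/4<1/4$. ■

## 7 Conclusions

The two solvers offered for the $\varepsilon$-HALP have exponentially different worst cases. On $n$ independent variables, LP decomposition uses $O(n/\varepsilon)$ constraints, while the worst-case number of rounds of constraint generation is $(\Theta(1/\varepsilon))^n$. The lower bound needs no interaction between variables, no ties and no large coefficients.

These results concern the algorithm of Figure 1, in exact arithmetic and from the starts that we specify. They do not describe its typical behavior. They also do not cover variants that stabilize the master LP, delete constraints, or keep separate cuts for each factor. The ellipsoid method, for instance, runs in polynomial time with the same separation oracle [4]. A treewidth guarantee for constraint generation must therefore rely on a change to the algorithm, a particular initialization, or further assumptions on the model.
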